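# Identifiability of Irrational Post-Nonlinear Mixtures of Three or More Sources With Support ℤ

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether integer-valued sources can reveal the nonlinearities of a post-nonlinear mixture on the whole real line. They can if there are at least three sources, each takes every integer value, and the mixing matrix satisfies an irrationality condition that holds for almost all matrices. The source probabilities are otherwise arbitrary, and the compensated nonlinearities need only have a continuous nonzero derivative. The conclusion can fail for two sources, and it fails for a dense set of matrices in every dimension. For large finite alphabets of consecutive integers, under the same conditions on the dimension and the matrix and with uniform bounds on the system, independence gives exact separation away from the extreme levels.**

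***Index Terms*—Blind source separation, discrete sources, identifiability, independent component analysis (ICA), lattice, post-nonlinear mixture.**

## I. Introduction

WHEN independent sources, at most one of them Gaussian, are mixed by an invertible matrix, any invertible linear map that restores independence also restores the sources [1]. In a post-nonlinear (PNL) mixture, introduced by Taleb and Jutten [2], each sensor also applies an unknown invertible distortion. The mixture is *identifiable* if independence of the outputs forces these distortions to be compensated and the sources to be separated.

For bounded continuous sources, Babaie-Zadeh *et al.* [3] and Theis and Gruber [4] obtained identifiability from the boundary of the support. Achard and Jutten [5] stated a theorem for differentiable densities, under a condition on the zero entries of the mixing matrix. Zhang and Hyvärinen [6] later found exceptions to that theorem, and we do not use it. More recent results rely on additional sensors and sources that fill an open set [7], or on analytic mixing and kinks in the densities [8]. Castella [9] studied nonlinear mixtures of finite-alphabet sources by representing them as polynomial maps on a finite set.

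Achard and Jutten [5, Remark 1] left discrete sources open and suggested a geometrical treatment. We know of no later identifiability theorem for this case. With finite alphabets, the full conclusion is out of reach, since each distortion is evaluated at finitely many points. This leads to our question: *can any discrete sources determine the distortions everywhere, and what must the mixing matrix satisfy?*

We show that three or more sources with support $\mathbb Z$ do so, provided that the entries of the matrix and of its inverse satisfy an arithmetic condition. As in [3], the argument uses the shape of the support. Here the support is a lattice, so there is no edge to follow and no density to differentiate. We use the equidistribution of lattice points in long boxes instead.

Section II states the results. Section III proves a rigidity property of lattices, from which Sections IV and V derive the results for infinite and finite alphabets. Section VI treats the counterexamples.

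## II. Model, Assumptions and Theorems

### A. Model

The sources $S_1,\dots,S_K$ are independent, and $\mathbf A$ is an invertible $K\times K$ matrix with rows $a_1,\dots,a_K$. Sensor $k$ delivers $X_k=f_k(a_k\cdot S)$. The separating structure applies a function $g_k$ to $X_k$, followed by an invertible matrix $\mathbf B$. We call $h_k=g_k\circ f_k$ the $k$th *channel* and write $h(x)=(h_1(x_1),\dots,h_K(x_K))$. The outputs are

$$Y=\mathbf B\,h(\mathbf AS).\tag{1}$$

We put $\Lambda=\mathbf A\mathbb Z^K$ and $\mathbf C=\mathbf B^{-1}$. The columns of $\mathbf C$ are $c_1,\dots,c_K$, and $e_1,\dots,e_K$ is the canonical basis. Vectors carry the maximum norm and matrices the associated operator norm.

### B. Assumptions

We use three hypotheses.

H1) The entries of each row of $\mathbf A$ are linearly independent over $\mathbb Q$, and so are the entries of each column of $\mathbf A^{-1}$.

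H2) Each $h_k$ has a continuous derivative on $\mathbb R$ that never vanishes.

H3) Each $S_i$ is integer-valued, and $\Pr(S_i=n)>0$ for all $n\in\mathbb Z$.

Changing the signs of columns of $\mathbf B$, we take the $h_k$ increasing in the proofs. H2 imposes nothing at infinity: a channel may saturate or grow arbitrarily fast. H3 imposes no moment condition.

*Remark 1:* H1 excludes only countably many algebraic hypersurfaces, so it holds for almost every $\mathbf A$. For an explicit example, take $a_k=(1,\tau_k,\tau_k^2)$, where $\tau_1,\tau_2,\tau_3$ are the roots of $\tau^3-3\tau+1$. Row $k$ is a basis of the field $\mathbb Q(\tau_k)$, and column $k$ of $\mathbf A^{-1}$ is its dual basis for the trace.

*Remark 2:* Finite alphabets cannot replace H3. Assume H1, and let each source take finitely many integer values, at least two. If $\tilde{\mathbf A}$ is close to $\mathbf A$, the finitely many numbers $a_k\cdot s$ and $\tilde a_k\cdot s$ are in the same strict order. Some $h_k$ satisfying H2 therefore maps the first list to the second, and $\mathbf B=\tilde{\mathbf A}^{-1}$ gives $Y=S$. This $h_k$ cannot be affine unless $\tilde a_k$ is proportional to $a_k$.

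### C. Theorems

**Theorem 1:** Let $K\ge3$, and assume H1, H2 and H3. The outputs (1) are independent if and only if every $h_k$ is affine on $\mathbb R$ and

$$\mathbf B\,\mathrm{diag}(h_1',\dots,h_K')\,\mathbf A=\mathbf{PD}$$

for a permutation matrix $\mathbf P$ and a diagonal matrix $\mathbf D$.

For finite alphabets, the ambiguity of Remark 2 becomes small as the alphabets grow.

**Theorem 2:** Let $K\ge 3$, assume H1, and fix $\kappa\ge1$ and $\varepsilon>0$. There are integers $n_0>m$, depending only on $\mathbf A,\kappa,\varepsilon$, with the following property. Let each source have support $\{-n,\dots,n\}$, where $n\ge n_0$, and suppose that

$$\kappa^{-1}\le|h_k'|\le\kappa,\qquad h_k'\text{ is }\kappa\text{-Lipschitz},\qquad\|\mathbf B\|,\|\mathbf C\|\le\kappa.\tag{2}$$

If the outputs are independent, then:

1. there are a permutation $\sigma$ and strictly monotone functions $\varphi_j$ such that $Y_j=\varphi_j(S_{\sigma(j)})$ for all $j$ whenever $|S|\le n-m$;
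2. each $h_k'$ varies by at most $\varepsilon$ on the interval $\{a_k\cdot s: s\in\mathbb R^K,\ |s|\le n-m\}$.

The margin $m$ does not grow with $n$. It is obtained by compactness, and we give no value for it.

Call $\mathbf A$ *resonant* if there are an index $i$, an irrational number $\alpha$ and real numbers $\omega_k$ such that

$$\omega_ka_k-\alpha e_i\in\mathbb Z^K,\qquad k=1,\dots,K.\tag{3}$$

In that case, every sensor on its own determines $\alpha S_i$ modulo 1.

**Theorem 3:**

1. If $\mathbf A$ is resonant, there are a matrix $\mathbf B$ and analytic channels satisfying H2, none of them affine, that give independent outputs for all independent integer-valued sources. Resonant matrices are dense for every $K\ge2$. For $K=2$, some of them satisfy H1.
2. Let $K=2$, assume H1, H2 and H3, and let $\mathbf A$ be nonresonant. If each output is a function of a single source, both channels are affine.

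Thus Theorem 1 needs $K\ge3$, and no condition on the zero entries of $\mathbf A$ can replace H1. Two cases remain undecided. For two sources and a nonresonant matrix, we do not prove that independence implies separation. Nor does Theorem 1 cover one-sided alphabets, such as those of Poisson sources.

## III. Rigidity of the Lattice

**Proposition 1:** Let $K\ge3$, and assume H1 and H2. If

$$\mathbf B\,h(\Lambda)=E_1\times\dots\times E_K\tag{4}$$

for some sets $E_j\subset\mathbb R$, then every $h_k$ is affine.

H1, H2 and (4) are assumed throughout this section. For $x\in\Lambda$, we write $y=\mathbf Bh(x)$.

### A. Outline

We observe $K-1$ channels on bounded intervals and let the input of the remaining channel go to infinity. The argument depends on how this channel behaves there.

For an interval $I$, let $\nu_k(I)$ be the length of $h_k^{-1}(I)$. Channel $k$ is *compressive* if $\nu_k(I)$ is unbounded over the intervals $I$ of length 1.

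For $q\in\mathbb Z$, call $[q,q+1]$ *$\Gamma$-steep* for channel $k$ if $h_k(q+1)-h_k(q)>\Gamma$. Let $N_k(\Gamma,J)$ count the $\Gamma$-steep intervals contained in an interval $J$. Channel $k$ is *regular* if it is not compressive and there are intervals $J_n$, with lengths $|J_n|\to\infty$, such that

$$\lim_{\Gamma\to\infty}\ \limsup_{n\to\infty}\frac{N_k(\Gamma,J_n)}{|J_n|}=0.\tag{5}$$

We show that a compressive channel makes the other channels affine (Lemma 2), that some channel is compressive or regular (Lemma 3), and that a regular channel also makes the others affine (Lemma 4).

### B. Lattice Points in Long Boxes

Boxes have sides parallel to the axes, and $x_{-k}$ is $x$ without its $k$th coordinate. A box with side lengths $l_k$ contains $O(\prod_k(1+l_k))$ points of $\Lambda$. H1 gives three more facts.

L1) Distinct points of $\Lambda$ differ in every coordinate.

L2) For every $k$ and every bounded open set $O\subset\mathbb R^{K-1}$,

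$$\liminf_{|J|\to\infty}\frac{\#\{x\in\Lambda:x_{-k}\in O,\ x_k\in J\}}{|J|}\ge\frac{\mathrm{vol}(O)}{|\det\mathbf A|},$$

uniformly over translations of $O$ and of the interval $J$.

L3) For every $\epsilon>0$ there is $\ell(\epsilon)\ge1$ such that $\Lambda$ meets each open box with one side at least $\ell(\epsilon)$ and the other sides at least $\epsilon$.

L1 restates the condition on the rows. L2 and L3 are standard properties of cut-and-project sets [10], and we recall why they hold. By the condition on the columns, the flow in direction $e_k$ on the torus $\mathbb R^K/\Lambda$ has rationally independent frequencies. By Weyl's theorem [11, Ch. 3], time averages of a continuous function along such a flow converge to its mean, uniformly in the starting point. Apply this to

$$z\mapsto\sum_{x\in\Lambda}\phi(x_{-k}-z_{-k})\,\chi(x_k-z_k),$$

where $\phi$ and $\chi$ are continuous and compactly supported, $0\le\phi\le1_O$, $\chi\ge0$ and $\int\chi=1$. Letting $\phi$ increase to $1_O$ gives L2, and L3 follows.

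A *$j$-chain* is a sequence of points of $\Lambda$ along which $x_k$ strictly increases when $\mathbf B_{jk}\ge0$ and strictly decreases when $\mathbf B_{jk}<0$. The output $y_j$ strictly increases along a $j$-chain.

**Lemma 1:** For $K\ge2$, the sets $E_j$ have no accumulation point in $\mathbb R$, each $h_k$ maps $\mathbb R$ onto $\mathbb R$, and $\mathbf B$ and $\mathbf C$ have no zero entry.

*Proof:* By L3 there are arbitrarily long $j$-chains, so $E_j$ is infinite. By (4), two points of $h(\Lambda)$ therefore differ by a nonzero multiple of $c_j$. By L1, $c_j$ has no zero entry.

Suppose that $E_1$, say, accumulates at $t$. Fix $y_i\in E_i$ for $i\ge3$, and give $y_2$ three values in $E_2$. The three points $\mathbf C(t,y_2,\dots,y_K)$ are accumulation points of $h(\Lambda)$, so they lie in the closure of the open box $h(\mathbb R^K)$. Each coordinate of the middle point lies strictly between those of the other two, so this point belongs to $h(\mathbb R^K)$. Its preimage is an accumulation point of $\Lambda$, which is impossible.

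Bounded subsets of $h(\Lambda)$ are thus finite. If $h_k$ were bounded on a half-line, the infinitely many lattice points with $x_k$ in that half-line and $|x_{-k}|<1$ would contradict this. Hence $h_k$ is onto.

Finally, if $\mathbf B_{jk}=0$, then $y_j$ is a nonconstant continuous function of $x_{-k}$. The vectors $x_{-k}$ are dense in $\mathbb R^{K-1}$ by L3, so $E_j$ has accumulation points, a contradiction. ∎

### C. A Compressive Channel

**Lemma 2:** If one channel is compressive, all the other channels are affine.

*Proof:* After renumbering, it suffices to assume that channel $K$ is compressive and to prove that $h_1$ is affine.

*1) The output levels become dense.* Cutting a unit interval with $\nu_K\ge n^2$ into $n$ parts, we find $T_n$ with $\nu_K([T_n,T_n+1/n])\ge n$. Set

$$E_j^n=E_j-\mathbf B_{jK}T_n,\qquad G_n=h(\Lambda)-T_ne_K=\mathbf C(E_1^n\times\dots\times E_K^n).$$

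Each $x\in\Lambda$ corresponds to the point $h(x)-T_ne_K$ of $G_n$.

By L3, every $u$ with $u_K=0$ is a limit of points of $G_n$ as $n\to\infty$. Since $\mathbf B_{j1}\neq0$, every real number is then a limit of points of $E_j^n$. Let $\delta_n$ be the smallest distance between two distinct points of one of the finite sets $E_j^n\cap[-1,1]$. For large $n$ it is defined and positive, and $\delta_n\to0$.

*2) Clusters of size $\delta_n$ are bounded.* We claim that for each $R$ there is $c>0$ such that, for large $n$, any three distinct points of $E_j^n\cap[-R,R]$ span a length at least $c\delta_n$.

Otherwise, along a subsequence and for a fixed $j$, there are such triples that converge to some $t$ and span lengths $\eta_n=o(\delta_n)$. Let $u=(t/\mathbf B_{j1})e_1$. For $i\ne j$, choose elements of $E_i^n$ tending to $(\mathbf Bu)_i$. Together with the triple, they give three points of $G_n$ that lie on a line of direction $c_j$ and tend to $u$. Let $x,x',x''$ be the corresponding lattice points, in order.

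The first $K-1$ coordinates of $x'-x$ and $x''-x'$ are $O(\eta_n)$, because the $h_k^{-1}$ are locally Lipschitz. They are nonzero by L1. Since $\Lambda$ is discrete, the last coordinates must tend to infinity in modulus. Among $\pm(x'-x)$ and $\pm(x''-x')$, let $v$ have the smallest positive last coordinate. The interval $J$ between $x_K$ and $x_K''$ contains $x_K'$, so $|J|\ge2v_K\to\infty$.

By L3 there are points $z\in\Lambda$ with $z_K$ in the left half of $J$ and $h_k(z_k)\to0$ for $k<K$. Both $z_K$ and $z_K+v_K$ lie in $J$. The interval $h_K(J)-T_n$ has length $|\mathbf C_{Kj}|\eta_n$ and shrinks to $0$. Hence $z$ and $z+v$ correspond to distinct points of $G_n$ that tend to $0$ and are $O(\eta_n)$ apart. Applying $\mathbf B$ gives $\delta_n=O(\eta_n)$, a contradiction.

Since $\mathbf BG_n$ is a Cartesian product, the claim has the following consequence.

(∗) For all $R$ and $\rho$ there is $M$ such that, for large $n$, every subset of $G_n\cap[-R,R]^K$ of diameter at most $\rho\delta_n$ has at most $M$ points.

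*3) The first channel has finitely many slopes.* Along a subsequence, $\delta_n$ is the distance between points $t_n$ and $t_n+\delta_n$ of $E_j^n$, with $j$ fixed and $t_n\to t$. Fix $R_0$. For $|r|\le R_0$, put

$$u(r)=re_1+\frac{t-\mathbf B_{j1}r}{\mathbf B_{j2}}\,e_2,$$

so that $(\mathbf Bu(r))_j=t$. Choose $R$ with $|u(r)|<R-1$ for all these $r$.

By step 1, there are points $p_n(r)\in G_n$ tending to $u(r)$ with $(\mathbf Bp_n(r))_j=t_n$. Then $p_n(r)+\delta_nc_j$ also lies in $G_n$. Denote the two corresponding lattice points by $x^n(r)$ and $x^n(r)+v^n(r)$. The coordinate $v^n_K(r)$ has the sign of $\mathbf C_{Kj}$, and the mean value theorem gives

$$v_k^n(r)/\delta_n\longrightarrow\mathbf C_{kj}\,(h_k^{-1})'(u_k(r)),\qquad k<K.\tag{6}$$

Take finitely many $r_i\in[-R_0,R_0]$ at which $(h_1^{-1})'$ has distinct values. By (6), the vectors $v^n(r_i)$ are distinct for large $n$. Let $r_*$ be the $r_i$ that maximizes $|v_K^n(r_i)|$, and consider the lattice points

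$$x^n(r_*)+v^n(r_i).$$

Their last coordinates lie between those of $x^n(r_*)$ and $x^n(r_*)+v^n(r_*)$. On this interval, $h_K$ varies by $|\mathbf C_{Kj}|\delta_n$. Their other coordinates are controlled by (6). For large $n$, they therefore correspond to a subset of $G_n\cap[-R,R]^K$ of diameter at most $\rho\delta_n$. Here $\rho$ depends only on $\mathbf C$ and on the upper and lower bounds of $(h_k^{-1})'$ on $[-R,R]$, and not on the $r_i$.

By (∗), $(h_1^{-1})'$ takes at most $M$ values on $[-R_0,R_0]$. Being continuous, it is constant there, and $R_0$ is arbitrary. ∎

### D. Existence of a Regular Channel

**Lemma 3:** If no channel is compressive, some channel is regular.

*Proof:* We bound the number of output levels from above, and then show that each steep interval produces many levels.

*1) Upper bound.* Let $\beta=\max(\|\mathbf B\|,\|\mathbf C\|)\ge1$ and $\lambda(R)=\max_k\nu_k([-R,R])$. Then $\lambda(R)\to\infty$, and $\lambda(R)=O(R)$ because no channel is compressive. There is a sequence $R_n\to\infty$ with

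$$\lambda(2\beta^2R_n)\le4\beta^4\lambda(R_n),$$

since otherwise iteration would make $\lambda$ grow at least quadratically.

The points of (4) with $|y|\le2\beta R_n$ come from lattice points in a box with sides at most $\lambda(2\beta^2R_n)$. Therefore

$$\prod_j\#\big(E_j\cap[-2\beta R_n,2\beta R_n]\big)=O\big(\lambda(R_n)^K\big).$$

Pass to a subsequence and renumber the channels so that $\lambda(R_n)$ is the length of $J_n=h_K^{-1}([-R_n,R_n])$. Along a further subsequence, there are a fixed $j$ and a constant $c$ with

$$\#\big(E_j\cap[-2\beta R_n,2\beta R_n]\big)\le c\,|J_n|.\tag{7}$$

*2) Lower bound.* Fix an integer $p\ge1$. For $q\in\mathbb Z$, cut each side of the box

$$[0,p\,\ell(1/p)]^{K-1}\times[q,q+1]$$

into $p$ equal parts. By L3, each cell has a lattice point in its interior. The cells along a suitable diagonal thus provide a $j$-chain of $p$ points. This chain gives $p$ distinct elements of $E_j$ within a distance $\rho$ of $\mathbf B_{jK}h_K([q,q+1])$, where $\rho$ depends on $p$ but not on $q$.

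Let $\Gamma>2\rho/|\mathbf B_{jK}|$. List the $\Gamma$-steep intervals of $J_n$ from left to right, and keep the first, the third, and so on. Between two retained intervals, $h_K$ increases by more than $\Gamma$, so the elements of $E_j$ that they produce are all different. For large $n$, these elements have modulus at most $\beta R_n+\rho\le2\beta R_n$. By (7),

$$\frac p2\,N_K(\Gamma,J_n)\le c\,|J_n|.$$

As $p$ is arbitrary, (5) holds. ∎

### E. Consequence of Regularity

The next lemma compares two channels while a third goes to infinity. This is where three sources are needed.

**Lemma 4:** Let $K\ge3$. If one channel is regular, all the other channels are affine.

*Proof:* We assume that channel $K$ is regular and prove that $h_1$ is affine. Fix $w\in\Lambda$ and a cube $W=(-R,R)^{K-1}$. Among the lattice points with $x_{-K}\in W$, call $x$ *good* if

$$|h_K(x_K+w_K)-h_K(x_K)|\le(|w_K|+2)\,\Gamma,$$

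and *bad* otherwise.

*1) An identity at good points.* Write

$$h(x+w)-h(x)=\sum_jd_jc_j.$$

By (4), we may replace the $j$th coordinate of $\mathbf Bh(x)$ by that of $\mathbf Bh(x+w)$. So there are $v^j\in\Lambda$ with

$$h(x+v^j)=h(x)+d_jc_j.$$

Reading $d_j$ from the second coordinate, we obtain

$$h_1(x_1+w_1)-h_1(x_1)=\sum_{j=1}^K\frac{\mathbf C_{1j}}{\mathbf C_{2j}}\big[h_2(x_2+v_2^j)-h_2(x_2)\big].\tag{8}$$

Over the good points, the $d_j$ are bounded. For $k<K$, the $v_k^j$ are then bounded, because $h_k^{-1}$ is continuous on $\mathbb R$. The $v_K^j$ are bounded because channel $K$ is not compressive. Hence the $v^j$ belong to a finite set $V_\Gamma\subset\Lambda$.

*2) The identity holds almost everywhere.* Since $K\ge3$, both sides of (8) are functions of $x_{-K}$ once the $v^j$ are fixed. Let $O_\Gamma$ be the set of all real vectors in $W$ at which (8) fails for every choice of $v^1,\dots,v^K\in V_\Gamma$. It is open, and each lattice point with $x_{-K}\in O_\Gamma$ is bad.

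For a bad point, $x_K$ lies within $|w_K|$ of a $\Gamma$-steep interval. The number of bad points with $x_K\in J_n$ is therefore at most $c(N_K(\Gamma,J_n)+1)$, with $c$ independent of $n$ and $\Gamma$. By L2 and (5), $\mathrm{vol}(O_\Gamma)\to0$ as $\Gamma\to\infty$. Thus, at almost every point of $W$, (8) holds for some $v^1,\dots,v^K\in\Lambda$.

*3) Conclusion.* By Fubini's theorem, we can fix $x_2,\dots,x_{K-1}$ so that this is true for almost every $x_1\in(-R,R)$. With $x_2$ fixed, the right side of (8) has only countably many possible values. So countably many level sets of

$$F(t)=h_1(t+w_1)-h_1(t)$$

cover almost all of $(-R,R)$. The derivative $F'$ vanishes at every nonisolated point of a level set, and each level set has at most countably many isolated points. Hence $F'=0$ almost everywhere on $(-R,R)$, and everywhere on it by continuity.

Since $R$ and $w$ are arbitrary, $h_1'(t+w_1)=h_1'(t)$ for all $t\in\mathbb R$ and $w\in\Lambda$. The numbers $w_1$ are dense in $\mathbb R$, so $h_1'$ is constant. ∎

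*Proof of Proposition 1:* If a channel is compressive, Lemma 2 gives an affine channel. If not, Lemmas 3 and 4 give one. An affine channel is regular, so by Lemma 4 all the others are affine too. ∎

## IV. Proof of Theorem 1

The stated form clearly gives independent outputs. Conversely, suppose that the outputs are independent. By H3, the set of atoms of $Y$ is $\mathbf Bh(\Lambda)$. By independence, it is the product of the sets of atoms of the $Y_j$. So (4) holds, and every $h_k$ is affine by Proposition 1.

Up to a constant vector, $Y=\mathbf MS$, where $\mathbf M=\mathbf B\,\mathrm{diag}(h_k')\,\mathbf A$ is invertible. The Darmois–Skitovich theorem [12, Ch. 3] states that if two linear forms in independent variables are independent, every variable with a nonzero coefficient in both is Gaussian or constant. H3 excludes both possibilities. Each column of $\mathbf M$ therefore has exactly one nonzero entry, and $\mathbf M=\mathbf{PD}$. ∎

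## V. Proof of Theorem 2

Write $\Phi(s)=\mathbf Bh(\mathbf As)$ for $s\in\mathbb R^K$, and $Q_n=\{-n,\dots,n\}^K$. In this section, implied constants depend only on $\mathbf A$ and $\kappa$. By (2), $\Phi$ is uniformly Lipschitz, and there is $\gamma=\gamma(\mathbf A,\kappa)>0$ with

$$|\Phi(s)-\Phi(s')|\ge\gamma|s-s'|,\qquad\|\Phi'(s)^{-1}\|\le1/\gamma.\tag{9}$$

Independence gives $\Phi(Q_n)=E_1\times\dots\times E_K$. By (9), distinct elements of $E_j$ are at least $\gamma$ apart.

*1) The channels are locally almost affine.* We claim that for each $\eta>0$ there is $m\ge2$ such that, for all $n>m$ and all systems satisfying (2) with independent outputs,

$$|h_k'(a_k\cdot s)-h_k'(a_k\cdot s^0)|\le\eta\quad\text{if }s^0\in Q_{n-m+1},\ s\in\mathbb R^K,\ |s-s^0|\le2.\tag{10}$$

Suppose that there are counterexamples with $m\to\infty$. In each, replace $h(x)$ by $h(\mathbf As^0+x)-h(\mathbf As^0)$, and $Q_n$ by $Q_n-s^0$, which contains $Q_{m-1}$. By (2) and the Arzelà–Ascoli theorem, along a subsequence the matrices $\mathbf B$ converge, and the channels converge locally uniformly together with their derivatives. The limit system satisfies (2). Call its map $\Phi_\infty$.

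Fix $s,s'\in\mathbb Z^K$ and $j$. For large $m$, replacing the $j$th coordinate of $\Phi(s)$ by that of $\Phi(s')$ gives a point $\Phi(s'')$ with $s''\in\mathbb Z^K$. By (9), $s''$ stays bounded, so it is constant along a subsequence. Thus $\Phi_\infty(\mathbb Z^K)$ is stable under these replacements, which means that it is a Cartesian product. By Proposition 1, the limit channels are affine. This contradicts the failure of (10).

*2) Separation.* Put $N=n-m$. For $s\in Q_{N+1}$, let $\Delta(s)$ be the matrix with columns $\Phi(s+e_i)-\Phi(s)$. Each entry is a difference of two elements of some $E_j$, so it is zero or has modulus at least $\gamma$. By (10),

$$\Delta(s')=\Phi'(s)+O(\eta)\qquad\text{for }s,s'\in Q_{N+1},\ |s-s'|\le1.$$

For small $\eta$, it follows that $\Delta(s)$ is invertible and that the sign of each entry ($+$, $0$ or $-$) is the same at neighboring points. These signs are then constant on $Q_{N+1}$.

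Let $r_j\ge1$ be the number of nonzero entries in row $j$. Move the corresponding $r_j$ coordinates across $Q_N$ one after another, each in the direction that increases $\Phi_j$. This gives $\#E_j\ge2Nr_j$, and hence

$$(2N)^K\prod_jr_j\le\prod_j\#E_j=(2n+1)^K.$$

For $n$ large relative to $m$, every $r_j$ equals 1. The nonzero entries of $\Delta$ thus form a permutation pattern. This proves the first assertion, even on $Q_{N+1}$.

*3) Slopes.* For $s\in Q_N$, column $i$ of $\Delta(s)$ now depends only on $s_i$. Moreover,

$$h_k'(a_k\cdot s)\,\mathbf A_{ki}=(\mathbf C\Delta(s))_{ki}+O(\eta),$$

and $\mathbf A_{ki}\neq0$ by H1. So the values of $h_k'(a_k\cdot s)$ at two points of $Q_N$ that agree in some coordinate differ by $O(\eta)$. Any two points of $Q_N$ can be compared with a third that has the first coordinate of one and the second coordinate of the other. With (10), this shows that $h_k'(a_k\cdot s)$ varies by $O(\eta)$ on $[-N,N]^K$. Taking $\eta$ small proves the second assertion. ∎

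## VI. Proof of Theorem 3

*1) Resonant matrices.* Sums of a linear and a periodic function are a known source of nonuniqueness in additive representations [13]. Condition (3) allows the same periodic term to appear in every channel. Take $\mathbf B=\mathbf A^{-1}$ and

$$h_k(t)=t+\epsilon\,\mathbf A_{ki}\sin(2\pi\omega_kt).$$

For small $\epsilon\ne0$, H2 holds. No $h_k$ is affine, since $\omega_k\mathbf A_{ki}\in\alpha+\mathbb Z$ is nonzero. By (3),

$$Y=S+\epsilon\sin(2\pi\alpha S_i)\,e_i.$$

The outputs are independent, although source $i$ is recovered with a nonlinear distortion.

The invertible matrices with rows $a_k=r(\alpha e_1+p_k)$, where $r>0$ and $p_k\in\mathbb Z^K$, satisfy (3) with $\omega_k=1/r$. Letting $r\to0$ shows that they are dense. For $K=2$, the matrix

$$\mathbf A=\begin{pmatrix}\sqrt2&1\\-\sqrt2&1\end{pmatrix}$$

satisfies H1. It also satisfies (3), with $i=1$, $\alpha=\sqrt2$ and $(\omega_1,\omega_2)=(1,-1)$.

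*2) Nonresonant matrices for $K=2$.* Since $Y$ determines $S$, the two outputs depend on different sources. We may assume $Y_j=\varphi_j(S_j)$, so that

$$h_k(\mathbf A_{k1}p+\mathbf A_{k2}q)=\mathbf C_{k1}\varphi_1(p)+\mathbf C_{k2}\varphi_2(q),\qquad p,q\in\mathbb Z.\tag{11}$$

By Lemma 1, $\mathbf C_{k1}\ne0$. Put

$$F_k(t)=\frac{h_k(t+\mathbf A_{k1})-h_k(t)}{\mathbf C_{k1}}.$$

At the points $t=\mathbf A_{k1}p+\mathbf A_{k2}q$, which are dense by H1, this function equals $\varphi_1(p+1)-\varphi_1(p)$. Hence $F_k$ has period $\mathbf A_{k2}$, and $F_1(\mathbf A_{11}p)=F_2(\mathbf A_{21}p)$ for all $p$.

The ratios $\theta_k=\mathbf A_{k1}/\mathbf A_{k2}$ are irrational. A rational relation among $1,\theta_1,\theta_2$ would therefore give nonzero integers $l_1,l_2$ with $l_1\theta_1-l_2\theta_2\in\mathbb Z$. Then (3) would hold with $i=1$, $\alpha=l_1\theta_1$ and $\omega_k=l_k/\mathbf A_{k2}$. So there is no such relation, and by Kronecker's theorem the pairs $(p\theta_1,p\theta_2)$ are dense modulo $\mathbb Z^2$.

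By continuity, $F_1(t)=F_2(t')$ for all $t,t'$. Both functions are thus constant, and $\varphi_1$ is affine. The same argument applies to $\varphi_2$. By (11), $h_k-h_k(0)$ is additive on a dense subgroup of $\mathbb R$. Being continuous, it is linear. ∎
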